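# Accurate in Every Direction, Worse at Classifying: The Exact Cost of Debiasing Gaussian LDA in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xiong *et al.* proposed to lower the misclassification rate of sparse linear discriminant analysis (LDA) by debiasing its projection vector. We determine how far this approach can go. Consider two balanced Gaussian classes with $m$ samples, dimension $p\sim\gamma m$, a bounded Mahalanobis distance of at least $\rho$, and a well-conditioned precision matrix of degree at most $d$. Require the projection vector to be $\sqrt m$-consistent in every fixed direction, uniformly over the model. If $d=m^{\delta}$ with $0<\delta<1/2$, and $1/(1-2\delta)$ is not an integer, then the asymptotic minimax error of such linear rules is exactly**

$$\Phi\left(-\frac{\rho^2}{2\sqrt{(\rho^2+4\gamma)(1+\gamma+\cdots+\gamma^k)}}\right),\qquad k=\left\lfloor\frac1{1-2\delta}\right\rfloor .$$

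**Without the requirement, the minimax error is the smaller value with $k=0$. For $\delta<1/4$, the constrained optimum is attained by the update of Xiong *et al.*, applied to the pooled covariance and an independent scaled Lasso estimate. For $d\ge\sqrt m\log^5m$, mere consistency in every direction forces the worst-case error of Fisher's rule if $\gamma<1$, and that of random guessing if $\gamma\ge1$.**

***Index Terms*— Classification, debiasing, linear discriminant analysis, minimax lower bound, sparse precision matrix.**

## I. Introduction

Linear discriminant analysis separates two Gaussian classes by projecting the data on $\beta=\Theta\Delta$, where $\Theta$ is the precision matrix and $\Delta$ is the difference of the means. When the dimension is comparable to the sample size, the inverse sample covariance is unstable or does not exist. Sparse discriminant analysis (SDA) replaces it by a sparse estimate $\widehat\Theta$, which introduces shrinkage bias.

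Xiong *et al.* [1] correct this bias with the de-sparsified matrix of Janková and van de Geer [2]. Their classifier, DBSDA, projects on $(2\widehat\Theta-\widehat\Theta S\widehat\Theta)\bar\Delta$, where $S$ and $\bar\Delta$ are the sample covariance and the sample mean difference. They assume no sparsity of the means. They argue that the correction removes the graph degree $d$ from the convergence rate and thereby lowers the misclassification rate.

A debiasing step can indeed remove $d$ from the error in each fixed direction $w$, giving $w^T(\widehat\beta-\beta)=O_P(m^{-1/2})$. We ask how well *any* vector with this property can classify. The property restricts neither the form of the estimator nor its moments, so bounds of Cramér–Rao type do not answer the question.

*Contributions:* We work in the Gaussian model of Section II, with $p/m\to\gamma\in(0,\infty)$.

1) We prove that directional accuracy beyond $(d/\sqrt m)^k$, by a polylogarithmic margin, costs a factor $1+\gamma+\cdots+\gamma^k$ in the squared length of the projection vector. The bound covers all estimators and holds near every precision matrix in the interior of the model.
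2) We attain the bound in polynomial time. The resulting minimax rates interpolate between the classical error formulas for known covariance and for Fisher's rule [3].
3) We show that the DBSDA update is optimal among debiased rules when $d=m^\delta$ with $0<\delta<1/4$. Nevertheless, it is strictly worse than SDA whenever the initial precision estimate is consistent in spectral norm.

Section II sets up the model, Section III proves the lower bound, and Section IV attains it. Section V evaluates the formulas. Sections VI and VII discuss earlier work and conclude.

## II. Preliminaries

### A. Model and Misclassification Rate

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_\Sigma^2=x^T\Sigma x$. The numbers $\gamma,\rho>0$ and $K>1$ are fixed. So is the integer $k$, unless stated otherwise.

*Assumption 1:* We observe $m/2$ independent samples from each of $\mathcal N(\mu_+,\Sigma)$ and $\mathcal N(\mu_-,\Sigma)$, with labels $\ell_i=\pm1$. The test classes are equally likely. As $m\to\infty$, $p/m\to\gamma$.

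*Assumption 2:* The parameter lies in the following class $\mathcal P$. The matrix $\Theta=\Sigma^{-1}$ has eigenvalues in $[1/K,K]$ and at most $d\ge1$ nonzero off-diagonal entries per row. The vector $\Delta=\mu_+-\mu_-$ satisfies $\rho^2\le\Delta^T\Theta\Delta\le K\rho^2$.

The data split into three independent parts: the grand mean, the difference $\bar\Delta\sim\mathcal N(\Delta,4\Sigma/m)$, and $m-2$ within-class contrasts that are i.i.d. $\mathcal N(0,\Sigma)$.

A linear rule with projection vector $\widehat\beta$ has conditional error

$$\mathrm{err}=\tfrac12\Phi(-t-s)+\tfrac12\Phi(-t+s),\qquad t=\frac{\widehat\beta^T\Delta}{2|\widehat\beta|_\Sigma},\tag{1}$$

where $s$ is the standardized offset of its intercept. If $t\ge0$, then $\mathrm{err}\ge\Phi(-t)$. If the rule is centered at the grand mean and $\widehat\beta$ depends only on the other two parts, then $s\sim\mathcal N(0,1/m)$.

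*Definition 1:* Let $m^{-1/2}\le\epsilon=\epsilon_m\to0$. An estimator $\widehat\beta$ is *$\epsilon$-accurate* if

$$\lim_{C\to\infty}\limsup_{m\to\infty}\ \sup_{\mathcal P}\ \sup_{|w|=1}P\big(|w^T(\widehat\beta-\beta)|>C\epsilon\big)=0 .$$

It is *directionally consistent* if it is $\epsilon$-accurate for some such sequence $\epsilon$.

Table I lists the quantities in our results.

**TABLE I: Notation**

| Symbol | Definition |
|---|---|
| $N_k$ | $(\rho^2+4\gamma)(1+\gamma+\cdots+\gamma^k)$ |
| $R_k$ | $\Phi\big(-\rho^2/(2\sqrt{N_k})\big)$ |
| $R_\infty$ | $\lim_k R_k$, which equals $1/2$ if $\gamma\ge1$ |
| $\eta_-$ | $d/(\sqrt m\log^5m)$ |
| $\eta_+$ | $d\log m/\sqrt m$ |

### B. Debiasing to Order $k$

Let $\widetilde\Theta$ be a positive definite pilot estimate. Let $S$ be the average of $yy^T$ over $n$ independent vectors $y\sim\mathcal N(0,\Sigma)$. Put $\tau_i=\operatorname{tr}[(\widetilde\Theta S)^i]/n$, and define a linear map on polynomials by

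$$\widehat{\mathcal L}x^j=x^j+\sum_{i=1}^j\tau_ix^{j-i}.$$

This map is unitriangular, hence invertible. Define

$$\widehat P_0=1,\qquad \widehat P_{j+1}=x\,\widehat{\mathcal L}^{-1}\widehat P_j-\widehat P_j,\qquad 
\widehat\beta_k=\sum_{j=0}^k(-1)^j\widehat P_j(\widetilde\Theta S)\,\widetilde\Theta\bar\Delta .\tag{2}$$

Then $\widehat\beta_0$ is the SDA vector. Since $\widehat P_1=x-1$, the vector $\widehat\beta_1$ is the DBSDA update [1, eq. (18)]. The next lemma does not use sparsity.

*Lemma 1:* Let $\widetilde\Theta$, $S$ and $\bar\Delta$ be independent, with $n/m\to1$ and $|\Delta|=O(1)$. Let the eigenvalues of $\Sigma$ and $\widetilde\Theta$ lie in a fixed compact subset of $(0,\infty)$, and put $\Gamma=\widetilde\Theta^{1/2}\Sigma\widetilde\Theta^{1/2}$. The following hold uniformly.

(a) For unit vectors $w$, with $C$ independent of $k$,
$$|w^T(\widehat\beta_k-\beta)|\le C\|I-\Gamma\|^{k+1}+O_P(m^{-1/2}).$$

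(b) If $\|I-\Gamma\|=o_P(1)$, then
$$|\widehat\beta_k|_\Sigma^2=(\Delta^T\Theta\Delta+4\gamma)(1+\gamma+\cdots+\gamma^k)+o_P(1).$$

*Proof:* Put $W=\widetilde\Theta^{1/2}S\widetilde\Theta^{1/2}$ and $u=\widetilde\Theta^{1/2}\bar\Delta$, so that $\widehat\beta_k=\widetilde\Theta^{1/2}\sum_j(-1)^j\widehat P_j(W)u$. Condition on $\widetilde\Theta$ and $u$. With probability tending to one, $|u|\le C$. Every moment of $\|W\|$ is bounded.

(a) As a function of the underlying standard normal variables, $w^TW^ju$ has a gradient of norm at most $C_jn^{-1/2}(1+\|W\|)^j$. By the Gaussian Poincaré inequality its variance is $O(1/n)$. The same holds for $\tau_j$, which is $p/n$ times an average of such forms. Gaussian integration by parts gives

$$\mathbb EW^{j+1}=\Gamma\,\mathbb E\Big[(1+j/n)W^j+\sum_{i=1}^j\tau_iW^{j-i}\Big].$$

Hence, for every monomial $f$,

$$w^TWf(W)u=w^T\Gamma\,(\widehat{\mathcal L}f)(W)u+O_P(m^{-1/2}).$$

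By linearity this extends to polynomials of bounded degree with random $O_P(1)$ coefficients. Taking $f=\widehat{\mathcal L}^{-1}\widehat P_j$ yields

$$w^T\widehat P_{j+1}(W)u=w^T(\Gamma-I)\widehat P_j(W)u+O_P(m^{-1/2}).$$

By induction, $w^T\widehat P_j(W)u=w^T(\Gamma-I)^ju+O_P(m^{-1/2})$. Part (a) now follows from

$$\sum_{j\le k}(I-\Gamma)^j=\big(I-(I-\Gamma)^{k+1}\big)\Gamma^{-1},\qquad \widetilde\Theta^{1/2}\Gamma^{-1}u=\Theta\bar\Delta,$$

and $w^T\Theta(\bar\Delta-\Delta)=O_P(m^{-1/2})$.

(b) The matrix $W$ is within $o_P(1)$ in norm of the white Wishart matrix $\Gamma^{-1/2}W\Gamma^{-1/2}$, which is independent of $u$. Let $\nu$ be the Marčenko–Pastur law with ratio $\gamma$. By orthogonal invariance and the variance bound above, for every polynomial $f$,

$$u^Tf(W)u=|u|^2\int f\,d\nu+o_P(1).\tag{3}$$

Also $\tau_i\to\gamma\int y^i\,d\nu$ in probability. Thus $\widehat{\mathcal L}$ converges coefficientwise to

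$$\mathcal Lf(x)=f(x)+\gamma\int\frac{f(x)-f(y)}{x-y}\,y\,d\nu(y).$$

The measure $y\,d\nu(y)$ is the semicircle law with mean $1+\gamma$ and variance $\gamma$. Its monic orthogonal polynomials $U_j$ have squared norms $\gamma^j$ and satisfy

$$U_{-1}=0,\qquad U_0=1,\qquad U_{j+1}=(x-1-\gamma)U_j-\gamma U_{j-1}.$$

For $f=U_j$, induction on this recursion shows that the integral in $\mathcal Lf$ equals $U_{j-1}(x)$. Put $P_j=U_j+\gamma U_{j-1}$. Then $\mathcal LU_j=P_j$ and $xU_j=P_{j+1}+P_j$. Comparison with (2) gives $\widehat P_j\to P_j$.

Integrating $xU_j=P_{j+1}+P_j$ against $\nu$ shows that $\int P_j\,d\nu=0$ for $j\ge1$. By the orthogonality of the $U_j$, the integral $\int P_jx^i\,d\nu$ vanishes for $1\le i<j$ and equals $\gamma^j$ for $i=j$. So the $P_j$ are orthogonal in $L^2(\nu)$, with squared norms $\gamma^j$. Apply (3) to $f=(\sum_{j\le k}(-1)^jP_j)^2$ and use $|u|^2=\Delta^T\Theta\Delta+4\gamma+o_P(1)$. □

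## III. Main Theory: Lower Bounds on the Misclassification Rate

*Theorem 1:* Let Assumptions 1 and 2 hold. Let $k\ge1$, $m^{-1/2}\le\epsilon\to0$ and $\epsilon=o(\eta_-^k)$. Let $\Theta_0$ be any sequence of precision matrices with degree at most $d/2$ and eigenvalues in $[1/K_0,K_0]$, for a fixed $K_0<K$.

There are priors $\Pi$ on $\mathcal P$, under which $\|\Theta-\Theta_0\|=o_P(1)$, and a statistic $\widetilde\beta$ with the following property. Under $\Pi$, every $\epsilon$-accurate estimator satisfies

$$\widehat\beta^T\Delta=\rho^2+o_P(1),\qquad |\widehat\beta|_\Sigma^2=(1+o_P(1))\big(N_k+|\widehat\beta-\widetilde\beta|_\Sigma^2\big).\tag{4}$$

Consequently, for every choice of intercept,

$$\liminf_{m\to\infty}\ \sup_{\mathcal P}\ \mathbb E\,\mathrm{err}\ \ge\ R_k .$$

By (4), every accurate estimator consists of one common component and an asymptotically orthogonal remainder. The remainder can only lower the margin $t$ in (1). We prove this first for a dense perturbation of $\Theta_0$, and then imitate that perturbation with sparse matrices.

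### A. A Dense Prior

Set

$$\theta=\min\{\eta_-,\epsilon^{1/(2k)}\},\qquad \omega=\frac{\theta\sqrt m\,(\log m)^{9/2}}{p},\qquad \kappa=\sqrt{p\omega/m}\,\log m .$$

These three numbers tend to zero, and for large $m$

$$m^{-1/2}\le\epsilon=o(\theta^k),\qquad \log^4m\le p\omega=o(d),\qquad \kappa^{k+1}=o(\theta^k).\tag{5}$$

For the last relation, note that $\kappa^2=\theta m^{-1/2}(\log m)^{13/2}=o(\theta)$, which settles $k=1$. If $k\ge2$, then $\theta\ge m^{-1/4}$, so $\kappa=o(\theta)$.

Let $V=(v_0,\dots,v_k)$ have independent $\mathcal N(0,I/p)$ columns. Put $t_l=l\theta$ and $c=\rho_m/(2\sqrt{k+1})$, where $\rho_m\to\rho$ is chosen in Lemma 3. Define

$$D=\Theta_0^{1/2}\Big(\sum_lt_lv_lv_l^T\Big)\Theta_0^{1/2},\qquad \beta=2c\,\Theta_0^{1/2}\sum_lv_l .\tag{6}$$

Let $B$ be a random symmetric matrix, independent of $V$, with $\|B\|\le\kappa$. The *dense prior* takes $\Theta=\Theta_0+B+D$ and $\mu_\pm=\pm\mu$, where $\mu=\Sigma\beta/2$.

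Given the parameter, the vectors $z_i=\ell_ix_i$ are i.i.d. $\mathcal N(\mu,\Sigma)$. In this section $\bar z=\bar\Delta/2$ is their mean, and $S$ is their sample covariance, with $n=m-1$. We let $\widetilde\beta$ be the vector (2) with pilot $\Theta_0$.

*Lemma 2:* Under the dense prior, suppose that an estimator satisfies $v_l^T\Theta_0^{-1/2}(\widehat\beta-\beta)=o_P(\theta^k)$ for $0\le l\le k$. Then, with $\Sigma_0=\Theta_0^{-1}$,

$$|\widehat\beta|_{\Sigma_0}^2=(1+o_P(1))\big(N_k+|\widehat\beta-\widetilde\beta|_{\Sigma_0}^2\big).$$

*Proof:* After the change of variables $x\mapsto\Theta_0^{1/2}x$, we may assume that $\Theta_0=I$ and $\|B\|\le K\kappa$. Put $A=I+B$, $g=\operatorname{tr}(A^{-1})/p$ and $\gamma_m=p/m$. For large $m$ we have $\|\Sigma\|\le\|A^{-1}\|\le2$.

Call a quantity *observed* if it is a function of the data and $B$. Write $x\equiv y$ if $h^T(x-y)=O_P(m^{-1/2})$ for every sequence of observed vectors $h$ with $|h|=O_P(1)$. This relation is preserved by sums and by multiplication with observed matrices of norm $O_P(1)$. It holds whenever $|x-y|=O_P(m^{-1/2})$.

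*Step 1: The posterior score is equivalent to zero.* Let $Q=m^{-1}\sum_i z_iz_i^T$ and $b=c\sum_lv_l$. Given the data and $B$, the log density of $V$ is, up to a constant,

$$\psi=-\frac p2\sum_l|v_l|^2+\frac m2\log\det\Theta-\frac m2\operatorname{tr}(\Theta Q)+m\,b^T\bar z-\frac m2\,b^T\Sigma b .$$

Let $\partial$ denote differentiation in $v_l$ along an observed unit vector. The posterior has Gaussian tails, so integration by parts gives $\mathbb E(\partial\psi)^2=-\mathbb E\,\partial^2\psi$. Since $\|\Sigma\|\le2$,

$$|\partial^2\psi|\le p+Cm(1+\|Q\|+\|V\|^4),$$

and the right side has mean $O(m)$. Therefore $m^{-1}\nabla_{v_l}\psi\equiv0$. Computing the gradient, we obtain

$$\gamma_mv_l+t_lQv_l-t_l\Sigma v_l\ \equiv\ c\bar z-(c-t_lv_l^T\mu)\mu .\tag{7}$$

*Step 2: Solving for $v_l$.* We have $v_j^TA^{-1}v_l=g\mathbf 1_{j=l}+O_P(m^{-1/2})$. Hence $\Theta A^{-1}v_l=(1+gt_l)v_l+O_P(m^{-1/2})$ in norm. Up to errors of the same order,

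$$\Sigma v_l=\frac{A^{-1}v_l}{1+gt_l},\qquad \mu=c\sum_l\frac{A^{-1}v_l}{1+gt_l},\qquad v_l^T\bar z=v_l^T\mu=\frac{cg}{1+gt_l}.\tag{8}$$

Insert (8) and $Q=(1-1/m)S+\bar z\bar z^T$ into (7). The result is

$$v_l\equiv c\,F(t_l)(\bar z-\mu),\qquad F(t)=\big[(1+gt)(\gamma_mI+tS)-tA^{-1}\big]^{-1}.$$

The matrix $F(t)$ is observed. For large $m$, its norm is at most $2/\gamma$ on $[0,k\theta]$.

Substituting into the formula for $\mu$ in (8) gives $\bar z\equiv H(\bar z-\mu)$, where

$$H=I+c^2\sum_l\frac{A^{-1}F(t_l)}{1+gt_l}=\Big(1+\frac{\rho^2}{4\gamma}\Big)I+o_P(1).$$

This matrix is observed and has a bounded inverse with probability tending to one. Thus

$$v_l\equiv c\,F(l\theta)H^{-1}\bar z .\tag{9}$$

*Step 3: Finite differences.* On $[0,k\theta]$, each derivative of $F$ is bounded by a polynomial in $\|S\|=O_P(1)$. Moreover $\|A-I\|\to0$ and $g\to1$. For $j\le k$ it follows that, in spectral norm,

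$$\sum_{l=0}^j(-1)^{j-l}\binom jlF(l\theta)=\theta^j\big(r_j(S)+o_P(1)\big),$$

where

$$r_j(x)=\partial_t^j\big[(1+t)(\gamma+tx)-t\big]^{-1}\Big|_{t=0}.$$

The polynomial $r_j$ has degree exactly $j$, with leading coefficient $(-1)^jj!\,\gamma^{-j-1}$.

Let $h$ be observed, with $|h|\le1$ and $h^Tv_l=o_P(\theta^k)$ for all $l$. Take $j$th differences in (9), pair them with $h$, and divide by $\theta^j$. Since $m^{-1/2}=o(\theta^k)$, we get $h^Tr_j(S)\bar z=o_P(1)$. The $r_j$ span the polynomials of degree at most $k$, so

$$h^TS^j\bar z=o_P(1),\qquad 0\le j\le k.\tag{10}$$

*Step 4: Orthogonality.* We have $\|\Sigma-I\|=O_P(\theta+\kappa)$. Apply Lemma 1 conditionally on $(V,B)$. Together with (5), it gives

$$v_l^T(\widetilde\beta-\beta)=o_P(\theta^k),\qquad |\widetilde\beta|^2=N_k+o_P(1).$$

Put $\zeta=\widehat\beta-\widetilde\beta$. Then (10) applies to $h=\zeta/(1+|\zeta|)$. The vector $\widetilde\beta$ is a combination of $\bar z,S\bar z,\dots,S^k\bar z$ with $O_P(1)$ coefficients. Hence $\zeta^T\widetilde\beta=(1+|\zeta|)\,o_P(1)$. Expanding $|\widetilde\beta+\zeta|^2$ proves the lemma. □

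### B. A Sparse Prior With Nearly the Same Data Distribution

*Lemma 3:* One can choose $B$, a sequence $\rho_m\to\rho$, and a prior $\Pi$ on $\mathcal P$ defined jointly with $V$, such that:

1) under $\Pi$, $\|\Theta-\Theta_0\|=o_P(1)$ and $\Delta^T\Theta\Delta=\rho^2+o_P(1)$, and $\beta$ is given by (6) with probability tending to one;
2) the laws of $(V,z_1,\dots,z_m)$ under $\Pi$ and under the dense prior are $o(1)$ apart in total variation.

*Proof:* With probability tending to one, $\max_l|v_l|\le2$ and $\max_{ij}|D_{ij}|\le C\theta\log m/p$. Fix such a $V$.

*Step 1: Matching moments.* Let $a=m^{-1/2}$, and let $J$ be the least odd integer above $2\log p$. Consider the Chebyshev nodes $a\cos((2i-1)\pi/(2J))$, $1\le i\le J$, which include $0$. In terms of the Chebyshev polynomials $T_i$, the Lagrange polynomial of a node $x$ is

$$\lambda_x(y)=\frac1J\Big(1+2\sum_{i=1}^{J-1}T_i(x/a)T_i(y/a)\Big).$$

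So $|\lambda_x|\le2$ on $[-a,a]$, and Markov's inequality bounds its $i$th derivative there by $2(J^2/a)^i$. By Taylor's formula,

$$|\lambda_x(y+t)-\lambda_x(y)|\le4J^2|t|/a\qquad(|y|\le a,\ |t|\le a/J^2).\tag{11}$$

Let $B$ and $X$ be symmetric with zero diagonal and independent entries above it. Let $B_{ij}$ equal each nonzero node with probability $\omega/J$, and $0$ otherwise. Define the law of $X_{ij}$ on the nodes by

$$P(X_{ij}=x)=\mathbb E\,\lambda_x(B_{ij}+D_{ij}).$$

These numbers sum to one. By (11) and the choice of $\omega$, each differs from $P(B_{ij}=x)$ by at most $\omega/J$ for large $m$. They are therefore nonnegative, and $P(X_{ij}\ne0)\le2\omega$.

Lagrange interpolation is exact in degree below $J$. Hence $X_{ij}-D_{ij}$ and $B_{ij}$ have the same moments of order below $J$. Both are centered, are bounded by $2a$, and have variance at most $\omega a^2$.

*Step 2: The sparse prior.* Call a symmetric matrix $Y$ with zero diagonal a *hybrid* if its upper entries are independent and each is distributed as $B_{ij}$, as $X_{ij}-D_{ij}$, or as $0$. The matrix Bernstein inequality [4] gives

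$$P(\|Y\|>\kappa)\le2p\exp\Big(-\frac{\kappa^2}{2p\omega a^2+4a\kappa/3}\Big)\le2p\,e^{-(\log m)^2/3}.\tag{12}$$

In the dense prior, replace $B$ by $0$ on the event $\|B\|>\kappa$.

For $\Pi$, take $\Theta=\Theta_0+\operatorname{diag}(D)+X$, with $\beta$ as in (6) and $\mu_\pm=\pm\Sigma\beta/2$. This matrix equals $\Theta_0+D+Y$ for a hybrid $Y$. So $\|\Theta-\Theta_0\|\le C\theta+\kappa$ with probability tending to one. By Chernoff's bound and (5), the degree of $X$ is at most $4p\omega\le d/2$ with probability tending to one.

The ratio $\beta^T\Sigma\beta/\rho_m^2$ tends to one in probability, and its law does not depend on $\rho_m$. If $\rho_m\downarrow\rho$ slowly enough, the parameter therefore lies in $\mathcal P$ with probability tending to one. Otherwise replace it by a fixed member of $\mathcal P$. This proves 1).

*Step 3: Replacing one entry at a time.* Fix an event for the data. Let $f(Y)$ be its probability when the precision matrix is $\Theta_0+D+Y$ and $\beta$ is given by (6). Set $f(Y)=0$ if that matrix is not positive definite. We pass from $B$ to the off-diagonal part of $X-D$ one entry at a time.

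Let $Y^0$ be the current hybrid with the entry $(i,j)$ set to zero, and suppose that $\|Y^0\|\le\kappa$. Put

$$\Theta(y)=\Theta_0+D+Y^0+y(e_ie_j^T+e_je_i^T).$$

One observation has density $\exp(-z^T\Theta(y)z/2+\beta^Tz/2-\Psi(y))$, where

$$\Psi(y)=\text{const}-\tfrac12\log\det\Theta(y)+\tfrac18\beta^T\Theta(y)^{-1}\beta .$$

The perturbation has rank two and $|\beta|\le C$. So $\Psi$ is holomorphic, with $|\Psi''|\le C$, on a fixed disc around $0$. For complex $y$, the density of the $m$ observations has $L^1$ norm

$$\exp\big(m[\Psi(\operatorname{Re}y)-\operatorname{Re}\Psi(y)]\big)\le e^{Cm|y|^2}.$$

Thus $f$, as a function of $y$, extends holomorphically to $|y|\le8a$ with a constant bound. By Cauchy's estimates, it is within $C4^{-J}$ of a polynomial of degree below $J$ on $|y|\le2a$.

The two entries have matching moments, so one replacement changes $\mathbb Ef$ by at most $C4^{-J}+P(\|Y^0\|>\kappa)$. By (12) and the choice of $J$, the sum over fewer than $p^2$ entries is $o(1)$, uniformly in the event and in $V$. The modifications in Step 2 have probability $o(1)$. This proves 2). □

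### C. Proof of Theorem 1

Under $\Pi$, condition on $V$ and on the parameter. Then $\Theta_0^{-1/2}v_l$ is a fixed vector, so Definition 1 and (5) give

$$v_l^T\Theta_0^{-1/2}(\widehat\beta-\beta)=O_P(\epsilon)=o_P(\theta^k).$$

With $\beta$ as in (6), this statement involves only $V$ and the data. By Lemma 3 it also holds under the dense prior, so Lemma 2 applies.

The conclusion of Lemma 2 involves only the data, so it transfers back to $\Pi$. There $\|\Sigma-\Sigma_0\|=o_P(1)$, which gives the second part of (4). The first part follows from accuracy in the direction $\Delta$.

By (1) and (4), $\mathrm{err}\ge R_k-o_P(1)$ under $\Pi$. The worst-case expected error is at least its $\Pi$-average. □

*Remark 1:* The optimal vector is essentially unique. By (4), two $\epsilon$-accurate estimators with error $R_k+o_P(1)$ under $\Pi$ differ by $o_P(1)$ in Euclidean norm.

## IV. An Optimal Algorithm

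### A. Construction

We use the following result of Sun and Zhang [5, Th. 1]. Suppose that the eigenvalues of $\Theta$ lie in $[1/K,K]$ and that $d^2\log p/n_0\to0$. Then the symmetrized scaled Lasso, computed from $n_0$ i.i.d. $\mathcal N(0,\Sigma)$ vectors with penalty $3\sqrt{\log p/n_0}$, has spectral error $O_P(d\sqrt{\log p/n_0})$.

The classifier is built in three steps.

1) Compute this estimator $\widetilde\Theta$ from $n_0=\lceil m/\log m\rceil$ contrasts. Replace it by $I$ if it has an eigenvalue outside $[1/(2K),2K]$.
2) Compute $S$ from the remaining contrasts, and $\widehat\beta_k$ from (2).
3) Classify along $\widehat\beta_k$, centering at the grand mean.

*Theorem 2:* Let Assumptions 1 and 2 hold, with $k\ge0$ and $\eta_+\to0$. Then $\widehat\beta_k$ is $(m^{-1/2}+\eta_+^{k+1})$-accurate, and its classifier satisfies $\sup_{\mathcal P}\mathbb E\,\mathrm{err}\to R_k$.

*Proof:* Along every sequence of parameters in $\mathcal P$, we have $\|I-\Gamma\|=O_P(\eta_+)$. Lemma 1(a) gives the accuracy. In particular $\widehat\beta_k^T\Delta=r^2+o_P(1)$, where $r^2=\Delta^T\Theta\Delta$. By Lemma 1(b) and (1),

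$$\mathrm{err}=\Phi\left(-\frac{r^2}{2\sqrt{(r^2+4\gamma)(1+\gamma+\cdots+\gamma^k)}}\right)+o_P(1).\tag{13}$$

The main term decreases in $r$, so the worst case is $r=\rho$. □

### B. Exact Minimax Rates

The *asymptotic minimax error* of a family of rules is the infimum of $\limsup_m\sup_{\mathcal P}\mathbb E\,\mathrm{err}$ over the family.

*Theorem 3:* Let Assumptions 1 and 2 hold.

(a) Over all classifiers, if $\eta_+\to0$, the asymptotic minimax error is $R_0$.

(b) Let $d=m^{\delta+o(1)}$ with $0<\delta<1/2$, and let $0<\alpha\le1/2$. Suppose that $k<2\alpha/(1-2\delta)<k+1$ for an integer $k\ge1$. Over linear rules with an $m^{-\alpha}$-accurate projection vector, the asymptotic minimax error is $R_k$.

(c) Let $d\ge\sqrt m\log^5m$. Directionally consistent vectors exist, and every linear rule built on one has $\liminf_m\sup_{\mathcal P}\mathbb E\,\mathrm{err}\ge R_\infty$. If $\gamma<1$, Fisher's rule attains this bound. If $\gamma\ge1$, the bound is $1/2$.

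*Proof:* (a) This is the standard benchmark. Theorem 2 gives the upper bound. For the lower bound, take $\Theta=I$ and $\mu_\pm=\pm\mu$, with $\mu\sim\mathcal N(0,\rho_m^2I/(4p))$ and $\rho_m\downarrow\rho$ slowly. This prior gives $\mathcal P$ probability tending to one. Its Bayes rule is $\operatorname{sign}(x^T\bar\Delta)$, whose error tends to $R_0$.

(b) The hypotheses give $\eta_+^{k+1}=o(m^{-\alpha})$ and $m^{-\alpha}=o(\eta_-^k)$. Apply Theorem 2, and Theorem 1 with $\Theta_0=I$.

(c) Here $\eta_-\ge1$, so Theorem 1 applies for every $k$.

For existence, use (2) with $\widetilde\Theta=I/K$, so that $\|I-\Gamma\|\le1-K^{-2}$. By Lemma 1(a), letting $k\to\infty$ slowly gives a directionally consistent vector.

If $\gamma<1$, take $\widehat\beta=(1-p/n)S^{-1}\bar\Delta$ with $n=m-2$. For fixed $w\ne0$, the ratio $n\,w^T\Theta w/w^TS^{-1}w$ is $\chi^2_{n-p+1}$. Polarization and the independence of $\bar\Delta$ show that $\widehat\beta$ is $m^{-1/2}$-accurate. The rule is Fisher's. Its limiting error at distance $r$ is $\Phi\big(-r^2\sqrt{1-\gamma}/(2\sqrt{r^2+4\gamma})\big)$ [3], [6], which is largest at $r=\rho$, where it equals $R_\infty$. □

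*Remark 2 (SDA versus DBSDA):* Let $\widehat\Theta$ be any estimator with $\|\widehat\Theta-\Theta\|=o_P(1)$, possibly computed from the full sample. The SDA and DBSDA vectors are then within $o_P(1)$ of (2) with pilot $\Theta$. Their errors are given by (13) with $k=0$ and $k=1$, respectively. In this regime the ordering suggested in [1, Remark 3] is reversed. The remark does not cover a heavily penalized, inconsistent pilot.

*Remark 3:* We take $S$ to be the pooled covariance, as in [1, Sec. II-A]. The derivation of [1, eq. (18)] centers at the grand mean instead, which adds $\bar\Delta\bar\Delta^T/4$ to $S$. With a consistent pilot, this gives $\widehat\beta^T\Delta=r^2(1-\gamma-r^2/4)+o_P(1)$, which is negative for every $\gamma\ge1$.

## V. Numerical Illustration

Table II evaluates the limits of Theorem 3 at $\rho=4$. The entries are values of the formulas, not simulation results.

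**TABLE II: Asymptotic Minimax Error**

| Requirement on $\widehat\beta$ | Degree $d=m^\delta$ | Limit | $\gamma=1/2$ | $\gamma=2$ |
|---|---|---|---|---|
| None | $\delta<1/2$ | $R_0$ | 3.0% | 5.1% |
| $m^{-1/2}$-accurate | $0<\delta<1/4$ | $R_1$ | 6.2% | 17.3% |
| $m^{-1/2}$-accurate | $1/4<\delta<1/3$ | $R_2$ | 7.7% | 26.9% |
| $m^{-1/2}$-accurate | $1/3<\delta<3/8$ | $R_3$ | 8.4% | 33.7% |
| Directionally consistent | $\delta>1/2$ | $R_\infty$ | 9.1% | 50% |

A single debiasing step can cost almost everything. If $\gamma\to\infty$ in the formulas with $\rho^2=\gamma^{3/4}$, then $R_0\to0$ while $R_1\to1/2$.

## VI. Related Work and Discussion

The values $R_0$ and $R_\infty$ go back to Raudys and Deev; see [3]. Exact errors of ridge-regularized rules appear in [6] and [7]. Bickel and Levina [8] showed that Fisher's rule with a pseudoinverse degenerates to guessing when $p/m\to\infty$. These formulas describe particular rules. The optimality results in [9] and [10] assume a sparse discriminant vector or sparse means.

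The closest precedent for our question is the plug-in property of Bickel and Ritov [11]. They showed that one nonparametric estimator cannot be rate-optimal and also efficient for a very large set of functionals. Janková and van de Geer [12] proved first-order efficiency bounds for asymptotically unbiased estimators in sparse models. Derumigny and Schmidt-Hieber [13] bounded the variance under constraints on the bias.

Theorem 1 differs from this work in three respects.

1) It bounds the misclassification rate, with the exact constant.
2) It assumes only a rate of convergence in probability.
3) It exceeds the first-order bound. The Cramér–Rao variances for $\beta$, summed over $p$ whitened directions, tend to $\gamma(4+\rho^2)$. In contrast, (4) gives $|\widehat\beta-\beta|_\Sigma^2\ge N_k-\rho^2-o_P(1)$, which is larger by $4\gamma^2$ already for $k=1$.

Several of our tools are borrowed. Priors that tie the mean to a low-rank perturbation of the precision matrix are due to Kiefer and Schwartz [14]. Lemma 3 combines moment matching [15] with Lindeberg's replacement method [16]. Up to logarithms, $d/\sqrt m$ is the spectral-norm minimax rate for sparse precision matrices [17]. Correcting an inverse by estimating a truncated series is a known form of higher-order debiasing [18]–[20], and the orthogonal polynomials of Lemma 1 are classical.

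The results have limits. They leave polylogarithmic windows in $d$ around each jump, and the lower bound does not cover bounded degree or $p/m\to\infty$. Accuracy is required in all fixed directions, and we make no claim about accuracy in the coordinate directions alone.

## VII. Conclusion

In Gaussian LDA with proportional dimension, a well-conditioned precision matrix and polynomially growing degree, one projection vector cannot be both $\sqrt m$-consistent in every direction and as good a classifier as the known-covariance plug-in rule. Away from the transition exponents, its best worst-case error is the Raudys–Deev formula with the series for $1/(1-\gamma)$ truncated at an order set by the degree. For $d=m^\delta$ with $0<\delta<1/4$, the DBSDA update with a suitable pilot reaches this limit, so no other debiasing scheme improves on it. An analyst who needs both inference and prediction should compute a separate vector for each.

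## References

[1] H. Xiong, W. Cheng, J. Bian, W. Hu, Z. Sun, and Z. Guo, "DBSDA: Lowering the bound of misclassification rate for sparse linear discriminant analysis via model debiasing," *IEEE Trans. Neural Netw. Learn. Syst.*, 2019, doi: 10.1109/TNNLS.2018.2846783.

[2] J. Janková and S. van de Geer, "Confidence intervals for high-dimensional inverse covariance estimation," *Electron. J. Statist.*, vol. 9, 2015.

[3] Š. Raudys and D. M. Young, "Results in statistical discriminant analysis: A review of the former Soviet Union literature," *J. Multivariate Anal.*, vol. 89, 2004.

[4] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[5] T. Sun and C.-H. Zhang, "Sparse matrix inversion with scaled Lasso," *J. Mach. Learn. Res.*, vol. 14, 2013.

[6] C. Wang and B. Jiang, "On the dimension effect of regularized linear discriminant analysis," *Electron. J. Statist.*, vol. 12, 2018.

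[7] E. Dobriban and S. Wager, "High-dimensional asymptotics of prediction: Ridge regression and classification," *Ann. Statist.*, vol. 46, 2018.

[8] P. J. Bickel and E. Levina, "Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations," *Bernoulli*, vol. 10, 2004.

[9] T. T. Cai and L. Zhang, "High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data," *J. Roy. Statist. Soc. B*, vol. 81, 2019.

[10] Y. Fan, J. Jin, and Z. Yao, "Optimal classification in sparse Gaussian graphic model," *Ann. Statist.*, vol. 41, 2013.

[11] P. J. Bickel and Y. Ritov, "Nonparametric estimators which can be 'plugged-in'," *Ann. Statist.*, vol. 31, 2003.

[12] J. Janková and S. van de Geer, "Semiparametric efficiency bounds for high-dimensional models," *Ann. Statist.*, vol. 46, 2018.

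[13] A. Derumigny and J. Schmidt-Hieber, "On lower bounds for the bias-variance trade-off," *Ann. Statist.*, vol. 51, 2023.

[14] J. Kiefer and R. Schwartz, "Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems," *Ann. Math. Statist.*, vol. 36, 1965.

[15] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[16] S. Chatterjee, "A generalization of the Lindeberg principle," *Ann. Probab.*, vol. 34, 2006.

[17] T. T. Cai, W. Liu, and H. H. Zhou, "Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation," *Ann. Statist.*, vol. 44, 2016.

[18] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, 2008.

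[19] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Proc. NeurIPS*, 2018.

[20] W. Chang and A. K. Kuchibhotla, "Sharp debiasing for smooth functional estimation in Banach spaces," arXiv:2604.01470, 2026.
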